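# The Optimal Order of Stochastic Differential Equations for Modelling SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most accurate stochastic differential equation (SDE) models of stochastic gradient descent (SGD), including the Hessian-aware model of Li, Shen, Zhang and He, have weak order two. Exact recovery of SGD is known only for quadratic objectives. We determine how far these results can be improved. If the gradient noise is skewed at a single point, then no Itô process with bounded drift and diffusion of size $\sqrt\eta$ has error $o(\eta^2)$ uniformly over its states, whatever its coefficients, hidden variables or memory. For uniformly elliptic SDEs in dimension at least two, we find the exact optimal order for every smooth, nondegenerate noise law with finite moments. It is four for state-dependent Gaussian noise and six for additive Gaussian noise. Both values exceed what backward error analysis can reach. We also show that jumps raise the order to three, and we give a cumulant criterion for going further. Finally, with additive Gaussian noise, exact recovery at a single stepsize forces the objective to be quadratic.

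## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a smooth objective. SGD with constant stepsize $\eta$ is the recursion

$$x_{k+1}=x_k-\eta\,g(x_k;\xi_k),\qquad \mathbb E\,g(x;\xi)=\nabla f(x),\tag{1}$$

where the samples $\xi_k$ are i.i.d. Much of its theory is carried out on a surrogate

$$dX_t=b\,dt+\sqrt\eta\,\sigma\,dW_t .\tag{2}$$

The surrogate has weak order $p$ if smooth statistics of $X_{k\eta}$ and $x_k$ differ by $O(\eta^p)$ over a fixed time horizon.

**Existing models and the apparent barrier.** The stochastic modified equations of Q. Li et al. (2017, 2019) have orders one and two. X. Li et al. (2024) resum the Hessian terms of a stochastic backward error analysis. Their model, HA-SME, has order two in general, and for small stepsizes it is exact on quadratics with nondegenerate additive Gaussian noise. They observe that matching the next order imposes more equations than there are unknowns, and they ask about models driven by Lévy noise.

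That count concerns coefficients that are power series in $\eta$, so it is not a lower bound on the error. A rapidly oscillating diffusion coefficient, or one driven by a hidden variable, can produce the third-order terms that a power series cannot. This leaves the basic question open:

> *How accurate can a continuous-time model of SGD be?*

**Our contributions.** Let $m\ge3$ be the order of the first cumulant of the gradient noise, beyond the covariance, that does not vanish identically.

- **A barrier for arbitrary coefficients.** Every model (2) with bounded $b$ and $\sigma$ has error at least $c\eta^{m-1}$ (Theorem 1). We assume no regularity, ellipticity or Markov property. Order two is therefore optimal for skewed noise, at every batch size.
- **The exact optimal order.** For elliptic SDEs with $d\ge2$, the optimal order is $\min\{m-1,4\}$ if the noise covariance varies and $\min\{m-1,6\}$ if it is constant (Theorem 2). The upper and lower bounds agree up to constants.
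- **Models with jumps.** Order three is always attainable for nondegenerate noise. Higher orders are governed by a positivity condition on the cumulants (Theorem 3).
- **A converse to exact recovery.** With additive Gaussian noise, an SDE can reproduce SGD exactly only on quadratics (Theorem 4).

| Gradient noise | Best order of a power-series ansatz | Optimal order (elliptic SDEs, $d\ge2$) |
|---|---|---|
| Skewed ($m=3$) | 2 | 2 |
| $m=4$ | 3 | 3 |
| Gaussian, varying covariance | 3 | 4 |
| Gaussian, constant covariance | 4 | 6 |

### 1.1 Related Work

**Continuous-time approximation of SGD.** Order-two bounds are proved by Q. Li et al. (2017, 2019), Feng et al. (2017) and X. Li et al. (2024), and in Hilbert spaces by Cerrai et al. (2026). Ignashin et al. (2026) identify a finite-step discrepancy in a particular Langevin description. Each of these works studies specific models.

**Obstructions.** The closest earlier results are the failures of coefficient matching in Shardlow (2006) and in Section 3.3 of X. Li et al. (2024). Debussche and Faou (2012) obtain modified generators of every order, but these do not generate diffusions. Our positivity condition for jumps is in the spirit of Pawula (1967). Exact embedding of a Markov chain in a diffusion is studied by Hansen and Scheinkman (1995) and Aït-Sahalia (2002). We borrow from the former the use of commutation between the generator and the transition operator.

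**Tools.** Lemma 3 is a converse to Milstein's (1995) passage from local to global errors. Lemma 5 uses the estimates of Krylov and Safonov (1981) and the overlap idea behind the zero–two law (Ornstein and Sucheston, 1970). Our construction uses periodic homogenization (Bensoussan et al., 1978). Guo et al. (2020) showed that the third-order homogenized tensor can be nonzero when $d\ge2$. Here we need to prescribe it.

### 1.2 Paper Structure

Section 2 defines the models and their error. Section 3 gives the general barrier, and Section 4 the optimal order of elliptic models. Sections 5 and 6 treat jumps and exact recovery. Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $\|u\|_r=\sum_{|\alpha|\le r}\sup|\partial^\alpha u|$, and $C_b^\infty$ for the functions with all these norms finite. A dot denotes full contraction of tensors. The transition operator of SGD is $Pu(x)=\mathbb E\,u(x-\eta g(x;\xi))$.

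Let $\kappa_j(x)$ be the $j$-th cumulant tensor of $-g(x;\xi)$, let $\Sigma=\kappa_2$, and put

$$m=\inf\{j\ge3:\kappa_j\not\equiv0\}.$$

Thus $m=\infty$ means that the noise is Gaussian. Constants $c,C>0$ never depend on $\eta$. For an operator $B$, writing $B=O(\delta)$ means that $\|Bu\|_0\le C\delta\|u\|_r$ for some fixed $r$.

**Assumption 1.** The map $x\mapsto g(x;\xi)$ is smooth, and $\|g(\cdot\,;\xi)\|_r$ has finite moments of all orders for every $r$.

This assumption is in force everywhere except in Section 6. It gives

$$\|Pu\|_r\le(1+C\eta)\|u\|_r,\qquad\|(P-I)u\|_r\le C\eta\|u\|_{r+1}.\tag{3}$$

**Assumption 2.** $\Sigma(x)\succeq cI$ for all $x$, and $f$ is not affine.

Under Assumption 2, set $q=6$ if $\Sigma$ is constant and $q=4$ otherwise.

### 2.2 Models and Weak Approximation Error

A model assigns a process with $X_0=x$ to each small $\eta$ and each $x$. The bounds below are uniform in $\eta$. The dependence on $\eta$ is otherwise arbitrary.

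**Definition 1 (Models).** Fix $K\ge1$.

1. An *Itô model* has the form (2) on some filtered probability space. Here $W$ is a Brownian motion of any dimension, and $b_t,\sigma_t$ are progressively measurable with $|b_t|\le K$ and $\sigma_t\sigma_t^\top\preceq KI$.
2. An *elliptic model* is a diffusion on $\mathbb R^d$ with generator $L=b(x)\cdot\nabla+\frac\eta2a(x)\cdot\nabla^2$, where $|b|\le K$ and $K^{-1}I\preceq a\preceq KI$. The coefficients are locally Lipschitz, with no bound on the Lipschitz constants.
3. A *jump model* adds the term $\eta^{-1}\int[u(x+\eta z)-u(x)]\,\nu_x(dz)$ to an elliptic generator. The mass and each moment of $\nu_x$ are uniformly bounded.

**Definition 2 (Weak error).** Fix $T>0$. The error $\varepsilon_r(\eta)$ is the least $\varepsilon$ such that

$$\big|\mathbb E[u(X_{t+k\eta})\mid\mathcal F_t]-P^ku(X_t)\big|\le\varepsilon\|u\|_r\quad\text{a.s.}$$

for all $u$, all initial points, all $t\ge0$ and all integers $0\le k\le T/\eta$. The model has *order $p$* if $\varepsilon_r(\eta)=O(\eta^p)$ for some $r$.

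For a time-homogeneous Markov process on $\mathbb R^d$, it suffices to take $t=0$. By the uniform boundedness principle, an order-$p$ approximation in the sense of X. Li et al. (2024) then has order $p$ in our sense. For a time-homogeneous model with hidden variables, it suffices to be accurate from every hidden state.

**Remark 1.** Neither the restart times $t$ nor the bounds on the coefficients can simply be dropped. If $g$ is bounded, the piecewise linear interpolation of (1) is an Itô model that is exact from $t=0$. If $\xi$ is a function of $W_\eta$, the delay equation

$$X_{t+\eta}=X_t-\eta\, g\big(X_t;\xi(W_{t+\eta}-W_t)\big)$$

is exact from every $t$, and it can have continuous paths.

### 2.3 The Formal Generator of SGD

Taylor expansion turns $P$ into a formal series in $\eta$ whose coefficients are differential operators. Write $\log P=\sum_{n\ge1}\eta^nA_n$.

**Lemma 1.**

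1. $A_n$ has $C_b^\infty$ coefficients, no zeroth-order term, and order at most $n$. Its part of order $n$ is $\kappa_n\cdot\nabla^n/n!$.
2. Suppose that the noise is Gaussian and Assumption 2 holds. Then $A_n$ has order at most two for $n\le1+q/2$, and at most three for $n\le q$. The third-order part of $A_{2+q/2}$ has symbol
$$c_0(x;w)=\begin{cases}-\frac14(\Sigma w)\cdot\nabla_x(w^\top\Sigma w),&q=4,\\[2pt]-\frac1{12}\nabla^3f[\Sigma w,\Sigma w,w],&q=6,\end{cases}$$
and $c_0\not\equiv0$.

Backward error analysis reaches order $p$ by matching $\eta L$ with $\sum_{n\le p}\eta^nA_n$. It therefore stops just before the first $A_n$ of order greater than two. This gives the middle column of the table.

**Except in Section 6 and Appendix E, time is now measured in steps.** Thus $X_t$ stands for $X_{\eta t}$, and a Markov model has generator $\eta L$. All three classes of models satisfy

$$\mathbb E\big[|X_{t+s}-X_t|^j\mid\mathcal F_t\big]\le C_j\,s\,\eta^j\qquad(0\le s\le1,\ j\ge2).\tag{4}$$

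For Itô models, $s$ can be replaced by $s^{j/2}$ on the right.

We will compare models with SGD after a fractional number of steps. Fix an integer $J\ge2$ and define

$$N_s=\sum_{i=0}^J\binom si(P-I)^i,\qquad S_t=N_{t-\lfloor t\rfloor}P^{\lfloor t\rfloor},\qquad\Lambda=\sum_{n=1}^J\eta^nA_n=\sum_{j=1}^J\frac{\eta^j}{j!}\,k_j\cdot\nabla^j .$$

Then $S_k=P^k$ at integers, and $k_j=\kappa_j+O(\eta)$. Let $\mu_j(x)=N_s[(\cdot-x)^{\otimes j}](x)$, with the dependence on $s$ suppressed.

**Lemma 2.** For $0\le s\le1$ and $0\le t,t'\le T/\eta$:

1. $\|S_tu\|_r\le C\|u\|_r$ and $\|S_tu-S_{t'}u\|_r\le C\eta|t-t'|\,\|u\|_{r+1}$.
2. $N_sS_t=S_{t+s}+O(s\eta^{J+1})$, and $\partial_tS_t=\Lambda S_t+O(\eta^{J+1})$ away from the integers.
3. $N_s=I+\sum_{j=1}^J\mu_j\cdot\nabla^j/j!+O(s\eta^{J+1})$, and $\mu_j=s\eta^jk_j+O(s^2\eta^j+s\eta^{J+1})$ for $j\le J$.

## 3 An Order Barrier for Arbitrary Coefficients

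**Theorem 1.** Suppose that $m<\infty$. For all $K,T,r$ there are $c,\eta_0>0$ such that every Itô model satisfies

$$\varepsilon_r(\eta)\ge c\,\eta^{m-1}\qquad\text{for all }\eta<\eta_0.$$

**Remark 2 (Mini-batches).** Averaging $B$ independent gradients multiplies $\kappa_j$ by $B^{1-j}$, so $m$ does not depend on the batch size. If the per-sample gradients are skewed in one direction at one point, no Itô model improves on the order of HA-SME. The covariance may be singular, as it is in overparameterized problems.

The proof has two ingredients. The first addresses the fact that an error $o(\eta^{m-1})$ says nothing directly about the $m$-th moment of one step, which has size $\eta^m$. It shows that the global error controls long sums of moment defects.

**Lemma 3 (From global to local errors).** Let $X$ be an adapted process satisfying (4), and let $s\in(0,1]$. Suppose that

$$\big|\mathbb E[u(X_{t+ks})\mid\mathcal F_t]-S_{ks}u(X_t)\big|\le\varepsilon\|u\|_r\qquad(t\ge0,\ ks\le T/\eta).$$

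Put $D_j(t)=\mathbb E[(X_{t+s}-X_t)^{\otimes j}\mid\mathcal F_t]-\mu_j(X_t)$. There are $\theta,C>0$, independent of $s$ and $\varepsilon$, such that

$$\Big|\sum_{k=0}^{n-1}\mathbb E[D_j(t+ks)\mid\mathcal F_t]\Big|\le C(\varepsilon+\eta^J)\qquad\text{for }t\ge0,\quad1\le j\le J,\quad n\le\frac\theta{\eta\sqrt s}.$$

The second ingredient says that if the next unit-time integral of a bounded process is always predicted to be zero, then it usually is close to zero.

**Lemma 4.** Consider a sequence of uniformly bounded, progressively measurable real processes $h$, with horizons $n\to\infty$. Put $G_t=\int_t^{t+1}h_s\,ds$. Then

$$\frac1n\int_0^n\mathbb E\big|\mathbb E[G_t\mid\mathcal F_t]\big|\,dt\to0\quad\Longrightarrow\quad\frac1n\int_0^n\mathbb E\,G_t^2\,dt\to0 .$$

We apply Lemma 4 to the drift and then to the quadratic variation. It follows that a model with error $o(\eta^2)$ has asymptotically Gaussian steps. Lemma 3 then transfers their moments to the gradient noise.

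## 4 The Optimal Order of Elliptic Models

**Theorem 2.** Let Assumption 2 hold, and put $p^*=\min\{m-1,q\}$.

1. For all $K,T,r$ there are $c,\eta_0>0$ such that every elliptic model satisfies $\varepsilon_r(\eta)\ge c\eta^{p^*}$ for $\eta<\eta_0$.
2. If $d\ge2$, there is an elliptic model of order $p^*$ whose coefficients are smooth for each $\eta$.

In particular, no elliptic model has order seven.

### 4.1 The Lower Bound

An elliptic diffusion cannot keep exact time. Accuracy at integer times therefore forces accuracy in between.

**Lemma 5.** Let $Q_t$ be the semigroup of a Markov model, and put $\bar\varepsilon=\varepsilon_r(\eta)+\eta^J$.

1. For a jump model and a fixed $s=2^{-i}$, we have $Q_t-S_t=O(\bar\varepsilon)$ uniformly over $t\in s\mathbb N\cap[0,T/\eta]$.
2. For an elliptic model, the same holds uniformly over all real $t\in[0,T/\eta]$.

For Gaussian noise, the interpolation of SGD has third moment of size $s\eta^{2+q/2}$ at time $s$. The third moment of the model is $O(s^{3/2}\eta^3)$. These disagree once $s\ll\eta^{q-2}$, and Lemma 3 converts the disagreement into an error of size $\eta^q$.

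### 4.2 Attaining the Bound

The optimal model has a diffusion matrix that oscillates in space with wavelength of order $\eta^{q/2}$.

Let $\alpha(y)$ be a smooth positive definite matrix field on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $v\in\mathbb R^d$. Put $L_0=\frac12\alpha\cdot\nabla_y^2+v\cdot\nabla_y$, and let $\langle\cdot\rangle$ denote the average under its invariant law. Define a matrix field $\chi$ and a cubic form $\bar c$ by

$$L_0\chi=\tfrac12(\langle\alpha\rangle-\alpha),\qquad\langle\chi\rangle=0,\qquad\bar c(w)=\big\langle w^\top\alpha\,\nabla_y(w^\top\chi w)\big\rangle .$$

**Lemma 6.** Let $d\ge2$. Let $\mathcal K$ be a compact set of pairs $(a,c)$, where $a$ is a positive definite matrix and $c$ is a cubic form. There is $\gamma>0$ and a smooth, uniformly positive definite family $\alpha[a,c,v](y)$, defined for $(a,c)$ near $\mathcal K$ and small $v$, such that

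$$\langle\alpha\rangle=a,\qquad\bar c=\gamma^2c .$$

## 5 Models with Jumps

Call a polynomial $\psi$ on $\mathbb R^d$ *admissible* if $\psi\ge0$ and $\psi(0)=0$. Write $\psi(z)=\sum_{j\ge2}\psi_j\cdot z^{\otimes j}$. Let $|\psi|$ be the norm of its coefficients, and put $\kappa_x(\psi)=\sum_j\psi_j\cdot\kappa_j(x)$.

**Theorem 3.** Let $p\ge2$.

1. If $\kappa_x(\psi)<0$ for some $x$ and some admissible $\psi$ of degree at most $p$, then every jump model satisfies $\varepsilon_r(\eta)\ge c\eta^{p-1}$ for small $\eta$.
2. If $\kappa_x(\psi)\ge c|\psi|$ for all $x$ and all admissible $\psi$ of degree at most $p$, then some jump model has order $p$.

**Corollary 1.** If $\Sigma\succeq cI$, some jump model has order three. This is optimal whenever the cumulants of $e\cdot g(x;\xi)$ satisfy $\kappa_2\kappa_4<\kappa_3^2$ for some $e$ and $x$.

Indeed, admissible polynomials of degree at most three are positive semidefinite quadratic forms, which gives the first claim. For the second, take $\psi=(e\cdot z)^2(e\cdot z-t)^2$ and minimize over $t$. The condition does not depend on the batch size. It holds, for example, when the excess kurtosis is negative.

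## 6 Exact Recovery Forces a Quadratic Objective

In this section the stepsize is fixed and may be large.

**Theorem 4.** Let $f\in C^3(\mathbb R^d)$ and $g(x;\xi)=\nabla f(x)+\xi$, with $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Suppose that $I-\eta\nabla^2f$ is invertible at some point. Let $X$ be a time-homogeneous Markov family of weak solutions of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$$

on $\mathbb R^d$, where $b$ and $\sigma$ are continuous and grow at most linearly. If $X_\eta$ has the law of $x_1$ for every common initial point, then $f$ is a polynomial of degree at most two.

So the quadratic objectives on which X. Li et al. (2024) obtain exact recovery are the only possible ones for such SDEs.

## 7 Conclusion and Future Work

For skewed noise, order two is a limit of diffusion models on the usual scale, independently of how they are derived. For Gaussian noise the limit is higher than backward error analysis suggests, but for elliptic models it is still finite.

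We leave three cases open:

- whether the lower bound of Theorem 2 is sharp for Gaussian noise when $d=1$;
- what is possible when the coefficients are unbounded as $\eta\to0$;
- the boundary between the two parts of Theorem 3.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Each $A_n$ is a linear combination of products of the operators $\mathbb E[(-g)^{\otimes j}]\cdot\nabla^j$, with indices $j\ge1$ summing to $n$. This gives the regularity, the absence of a zeroth-order term, and the bound on the order.

Represent $\eta\nabla$ by a formal variable $w$. Then $P$ has symbol $e^H$, where $H(x,w)=\sum_j\kappa_j(x)\cdot w^{\otimes j}/j!$. Composing operators with symbols $a$ and $b$ gives the symbol $ab+\eta\nabla_wa\cdot\nabla_xb+O(\eta^2)$. By induction, $P^k$ has symbol

$$e^{kH}\Big(1+\eta\binom k2\nabla_wH\cdot\nabla_xH+O(\eta^2)\Big).$$

Every coefficient of this formal series is a polynomial in $k$. Differentiating at $k=0$ shows that $\log P$ has symbol

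$$H-\frac\eta2\nabla_wH\cdot\nabla_xH+O(\eta^2).$$

A term of degree $i$ in $\eta$ and degree $j$ in $w$ belongs to the order-$j$ part of $A_{i+j}$. This proves part 1. Substituting $H=-\nabla f\cdot w+\frac12w^\top\Sigma w$ gives the orders and the formula in part 2 for $q=4$.

Now let $\Sigma$ be constant. Then $P=e^Ve^D$, where $D=\frac{\eta^2}2\Sigma\cdot\nabla^2$ and $e^Vu=u\circ(\mathrm{id}-\eta\nabla f)$. The formal logarithm of an algebra automorphism is a derivation, so $V=-\eta\nabla f\cdot\nabla+O(\eta^2)$ is a series of vector fields.

In the Baker–Campbell–Hausdorff series, a bracket with $i$ copies of $D$ and at least one copy of $V$ has order at most $i+1$ and size $O(\eta^{2i+1})$. This gives the stated orders. The only third-order term of size $\eta^5$ comes from $\frac1{12}[D,[D,V]]$, and its symbol is the stated $c_0$.

It remains to show that $c_0\not\equiv0$.

*Case $q=4$.* Suppose that $c_0\equiv0$, and put $G=\Sigma^{-1}$. Taking $v=\Sigma(x)w$ gives $v^\top(\partial_vG)v=0$ for all $x$ and $v$. Integrating along the segment from $x$ to $y$ gives

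$$(y-x)^\top G(x)(y-x)=(y-x)^\top G(y)(y-x).$$

Put $y=tv$ and let $t\to\infty$. Since $G$ is bounded, $v^\top G(x)v=\lim_tv^\top G(tv)v$, which does not depend on $x$. Thus $\Sigma$ is constant, a contradiction.

*Case $q=6$.* Work in an eigenbasis of $\Sigma$, with eigenvalues $s_i>0$. If $c_0\equiv0$, then $(s_is_j+s_js_k+s_ks_i)\,\partial_{ijk}f=0$ for all $i,j,k$. So $f$ is quadratic. Its gradient is bounded, so $f$ is affine, a contradiction. ∎

### A.2 Proof of Lemma 2

Part 1 follows from (3).

By Vandermonde's identity, $N_sN_{s'}-N_{s+s'}$ is the sum of the terms $\binom si\binom{s'}j(P-I)^{i+j}$ with $i,j\le J<i+j$. Each term has $i\ge1$, so the sum is $O(s\eta^{J+1})$. This gives the first claim of part 2. When $t+s$ passes an integer, use the identity once more with $N_1=P$.

Modulo $(P-I)^{J+1}$, the derivative $\partial_sN_s$ equals $N_s$ times the series of $\log P$ in powers of $P-I$. That series, truncated at degree $J$, is $\Lambda+O(\eta^{J+1})$. This gives the second claim.

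For part 3, write $N_s=\sum_{i=0}^J\lambda_i(s)P^i$. Here $\sum_i\lambda_i=1$, and $\lambda_i(s)=s\lambda_i'(0)+O(s^2)$ for $i\ge1$. Taylor's formula and the bound $\mathbb E|x_i-x_0|^j\le C\eta^j$ give the expansion of $N_s$. The same expansion applies to $\sum_i\lambda_i'(0)P^i=\Lambda+O(\eta^{J+1})$. Comparing coefficients gives the formula for $\mu_j$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Take $\theta\le T$. Let $A$ be the supremum, over the allowed $t,j,n$, of the essential supremum of the quantity to be bounded. It is finite by (4).

Fix $t$, $n$, and a function $u$ with sufficiently many derivatives bounded by a constant. Put

$$Y_k=X_{t+ks},\qquad u_k=S_{(n-k)s}u,\qquad U_k^j=\nabla^ju_{k+1}(Y_k)/j! .$$

By Lemma 2, $u_k=N_su_{k+1}+O(s\eta^{J+1})$. Telescope $u_n(Y_n)-u_0(Y_0)$ and expand each term to order $J$, using (4) and Lemma 2(3). Since $ns\le T/\eta$, the hypothesis gives

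$$\Big|\sum_{j=1}^J\sum_{k<n}\mathbb E\big[U_k^j\cdot D_j(t+ks)\mid\mathcal F_t\big]\Big|\le C(\varepsilon+\eta^J).\tag{5}$$

Summation by parts gives

$$\sum_{k<n}U_k^j\cdot D_j(t+ks)=U_0^j\cdot\sum_{k<n}D_j(t+ks)+\sum_{l=1}^{n-1}(U_l^j-U_{l-1}^j)\cdot\sum_{k=l}^{n-1}D_j(t+ks).$$

The increment $U_l^j-U_{l-1}^j$ is $\mathcal F_{t+ls}$-measurable. By (4) and Lemma 2(1), its expected size given $\mathcal F_t$ is at most $C\eta\sqrt s$. Given $\mathcal F_{t+ls}$, the inner sum has conditional expectation of size at most $A$. So the last term contributes at most $Cn\eta\sqrt s\,A\le C\theta A$.

Also $|U_0^j-\nabla^ju(X_t)/j!|\le Cns\eta\le C\theta$. Therefore (5) implies

$$\Big|\sum_{j=1}^J\frac{\nabla^ju(X_t)}{j!}\cdot\sum_{k<n}\mathbb E[D_j(t+ks)\mid\mathcal F_t]\Big|\le C(\varepsilon+\eta^J+\theta A),$$

with $C$ independent of $\theta$.

Apply this to the countable family $u(y)=\phi(y-z)(y-z)^\alpha$, where $z\in\mathbb Q^d$, $1\le|\alpha|\le J$, and $\phi$ is a smooth cutoff equal to one near zero. Letting $z\to X_t$ isolates each entry of each sum. Hence $A\le C(\varepsilon+\eta^J)+C\theta A$. Choose $\theta$ with $C\theta\le1/2$. ∎

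### B.2 Proof of Lemma 4

Put $\tilde h=h\mathbf 1_{[0,n]}$. The function

$$R_n(s)=\frac1n\int_{\mathbb R}\mathbb E[\tilde h_t\tilde h_{t+s}]\,dt$$

is continuous and positive definite. So $R_n(s)=\int e^{i\lambda s}\varrho_n(d\lambda)$ for positive measures $\varrho_n$ of uniformly bounded mass. From any subsequence, extract a further one along which $\varrho_n\to\varrho$ vaguely. Let $R$ be the Fourier transform of $\varrho$.

For $s\ge0$, adaptedness gives $\mathbb E[h_tG_{t+s}]=\mathbb E\big[h_t\,\mathbb E[G_{t+s}\mid\mathcal F_{t+s}]\big]$. Averaging over $t$ and using the hypothesis shows that $\int_s^{s+1}R_n\to0$. The truncation at time $n$ costs only $O((1+s)/n)$.

The function $\lambda\mapsto\int_s^{s+1}e^{i\lambda t}dt$ is continuous and vanishes at infinity. Hence

$$\int_s^{s+1}R(t)\,dt=0\qquad\text{for all }s\ge0.$$

Since $R$ is continuous, differentiating at $s=0$ gives $R(1)=R(0)$. Thus $\varrho$ is carried by $2\pi\mathbb Z$, and then $\varrho(\{0\})=\int_0^1R=0$. Finally,

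$$\frac1n\int_0^n\mathbb E\,G_t^2\,dt=\int\frac{\sin^2(\lambda/2)}{(\lambda/2)^2}\,\varrho_n(d\lambda)+O(1/n)\longrightarrow0,$$

because the integrand vanishes at infinity and on $2\pi\mathbb Z\setminus\{0\}$. ∎

### B.3 Proof of Theorem 1

Suppose the theorem fails. Then there are stepsizes $\eta\to0$ and Itô models with

$$\delta:=\eta+\eta^{1-m}\varepsilon_r(\eta)\to0 .$$

Choose $x_0$ and a unit vector $e$ such that $\zeta=-e\cdot g(x_0;\xi)$ has nonzero $m$-th cumulant. Let $\mu$ and $\varsigma^2$ be the mean and variance of $\zeta$. Start the model at $x_0$ and write

$$Z_t=\frac{e\cdot(X_t-x_0)}\eta=\int_0^t\beta_s\,ds+M_t,\qquad[M]_t=\int_0^t\alpha_s\,ds .$$

Here $M$ is a continuous martingale, $|\beta|\le K$ and $0\le\alpha\le K$.

Put $n=\lceil\sqrt\delta/\eta\rceil$. Then $n\to\infty$ and $n\eta\to0$, so $\sup_{t\le n}\mathbb E|X_t-x_0|\to0$. We use Lemma 3 with $s=1$ and $J=m$. Its bound is then $C\delta\eta^{m-1}$.

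*Step 1: a typical step of the model is Gaussian.* Apply Lemma 3 with a single summand. Since $m\ge3$ and the moments of $g$ are Lipschitz in $x$,

$$\mathbb E[(Z_{t+1}-Z_t)^j\mid\mathcal F_t]\to\mathbb E\zeta^j\quad\text{in }L^1,\qquad j=1,2,\tag{6}$$

uniformly in $t\le n$.

Let $\tau$ be uniform on $[0,n]$ and independent of the model. By (6) with $j=1$, Lemma 4 applies to $h=\beta-\mu$. It gives $\int_\tau^{\tau+1}\beta\to\mu$ in $L^2$. Therefore $M_{\tau+1}-M_\tau$ differs from $Z_{\tau+1}-Z_\tau-\mu$ by $o(1)$ in $L^2$.

By the conditional Itô isometry and (6), Lemma 4 now applies to $h=\alpha-\varsigma^2$. It gives $\int_\tau^{\tau+1}\alpha\to\varsigma^2$ in $L^2$. The identity

$$\mathbb E\exp\Big(i\lambda(M_{\tau+1}-M_\tau)+\frac{\lambda^2}2\int_\tau^{\tau+1}\alpha\Big)=1$$

then shows that $Z_{\tau+1}-Z_\tau$ converges in law to $\mathcal N(\mu,\varsigma^2)$. By (4), all its moments converge too.

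*Step 2: the same step has the moments of $\zeta$.* Apply Lemma 3 with $n$ summands, take expectations, and integrate over $t\in[0,1]$. For $j\le m$ this gives

$$\big|\mathbb E(Z_{\tau+1}-Z_\tau)^j-\mathbb E\zeta^j\big|\le\frac{C\delta\eta^{m-1-j}}n+o(1)\le C\sqrt\delta+o(1).$$

So the first $m$ moments of $\zeta$ are those of a Gaussian. Its $m$-th cumulant is therefore zero, a contradiction. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 5

We use two estimates of Krylov and Safonov (1981). Let $U$ be a bounded solution of $\partial_tU=b\cdot\nabla U+\frac12a\cdot\nabla^2U$ on $(0,\infty)\times\mathbb R^d$, with $|b|\le K$ and $K^{-1}I\preceq a\preceq KI$. For $0<s\le1$:

- if $U\ge0$, then $U(1+s,x)\ge c(s)\,U(1,x)$;
- $|U(1+s,x)-U(1,x)|\le Cs^{\vartheta}\sup|U|$.

The constants $C,\vartheta>0$ depend only on $d$ and $K$, and $c(s)>0$ depends only on $d$, $K$ and $s$. After rescaling space by $\eta$, both estimates apply to elliptic models.

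Let $\omega(s)$ be the norm of $Q_{1+s}-Q_1$ on bounded functions. The first estimate gives $\omega(s)\le2-c'(s)$ with $c'(s)>0$. This also holds for jump models, whose kernels dominate $e^{-Ct}$ times the kernels without jumps. For elliptic models, the second estimate gives $\omega(s)\le Cs^\vartheta$.

For $s\le1$, put $E_s=Q_s-N_s$ and $\Delta_k(s)=\sup_{\|u\|_k\le1}\|E_su\|_0$. The operators $Q_t$ commute with each other, and $N_s$ commutes with $P$. With Lemma 2, this gives

$$Q_1E_s-E_sP=Q_sE_1-E_1N_s,\tag{7}$$

$$E_{s+s'}=Q_sE_{s'}+E_sN_{s'}+O(\eta^{J+1}).\tag{8}$$

Let $k$ be large and $\|u\|_k\le1$. By (7) and (3),

$$\|Q_1E_su-E_su\|_0\le C\bar\varepsilon+C\eta\Delta_{k-1}(s).$$

It follows that

$$\|(Q_s-I)E_su\|_0\le\omega(s)\Delta_k(s)+C\bar\varepsilon+C\eta\Delta_{k-1}(s).$$

By (8), $2E_s=E_{2s}-(Q_s-I)E_s-E_s(N_s-I)+O(\eta^{J+1})$. Therefore

$$(2-\omega(s))\,\Delta_k(s)\le\Delta_k(2s)+C\eta\Delta_{k-1}(s)+C\bar\varepsilon\qquad(s\le1/2).\tag{9}$$

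*Part 1.* Put $B_k=\max_{l\le i}\Delta_k(2^{-l})$. Start from $\Delta_k(1)\le\bar\varepsilon$ and apply (9) $i$ times. This gives $B_k\le C(\bar\varepsilon+\eta B_{k-1})$. Since $B_k\le C$ always holds, $J$ iterations in $k$ give $B_k\le C\bar\varepsilon$ for large $k$.

By (8), the bound extends to the multiples of $2^{-i}$ in $[0,1]$. For such a multiple $\tau$ and an integer $n\le T/\eta$,

$$Q_{\tau+n}=Q_\tau P^n+O(\bar\varepsilon)=N_\tau P^n+O(\bar\varepsilon).$$

*Part 2.* Fix $s_0=2^{-i}\le1/2$ such that $\omega\le1/2$ on $[0,s_0]$. Now put $B_k=\sup_{s\le s_0}\Delta_k(s)$. If $s_0<2s\le2s_0$, apply (8) to $s_0+(2s-s_0)$ and use part 1. This shows that $\Delta_k(2s)\le B_k+C\bar\varepsilon$ for all $s\le s_0$.

So (9) gives $\frac32B_k\le B_k+C\eta B_{k-1}+C\bar\varepsilon$. We conclude as in part 1. ∎

### C.2 Proof of Lemma 6

By polarization, there are $e_i\in\mathbb Z^d$ such that the cubes $(e_i\cdot w)^3$ form a basis of the cubic forms. Since $d\ge2$, we can choose nonzero $n_i\in\mathbb Z^d$ of distinct lengths with $n_i\cdot e_i=0$.

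Given $a'\succ0$ and $c'=\sum_ic_i'(e_i\cdot w)^3$, put $\alpha=a'+\gamma\sum_i\alpha_i$, where

$$\alpha_i(y)=(e_in_i^\top+n_ie_i^\top)\cos(n_i\cdot y)+t_i\,e_ie_i^\top\sin(n_i\cdot y),\qquad t_i=\frac{2c_i'\,n_i^\top a'n_i}{|n_i|^2}.$$

By elliptic theory on the torus, the invariant density and $\chi$ depend smoothly on $(a',c',\gamma,v)$ while $\alpha$ is positive definite.

Take $v=0$. Since $n_i^\top\alpha_in_i=0$, the double divergence of $\alpha$ vanishes. The invariant law is therefore uniform, and $\langle\alpha\rangle=a'$. Moreover,

$$\chi=\gamma\sum_i\frac{\alpha_i}{n_i^\top a'n_i}+O(\gamma^2).$$

The constant part $a'$ of $\alpha$ contributes nothing to $\bar c$, because gradients have mean zero. Different frequencies are orthogonal, and $w^\top\alpha_in_i=|n_i|^2(e_i\cdot w)\cos(n_i\cdot y)$. Hence

$$\bar c(w)=\gamma^2\sum_i\frac{|n_i|^2t_i}{2\,n_i^\top a'n_i}(e_i\cdot w)^3+O(\gamma^3)=\gamma^2c'(w)+O(\gamma^3).$$

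Thus, at $v=0$, the map $(a',c')\mapsto(\langle\alpha\rangle,\gamma^{-2}\bar c)$ tends to the identity in $C^1$ on compact sets as $\gamma\to0$. Fix a small $\gamma$, and then restrict to small $v$. The map is then $C^1$-close to the identity on a compact convex neighborhood of $\mathcal K$. So it has a smooth inverse near $\mathcal K$, which depends smoothly on $v$. ∎

### C.3 Proof of Theorem 2

*Reduction to Gaussian noise.* Let $\bar P$ be the transition operator for the stochastic gradient $\nabla f(x)+\Sigma(x)^{1/2}\xi$, with $\xi$ standard Gaussian. It satisfies Assumptions 1 and 2. For finite $j\le m$, the two noises have the same moments of order less than $j$. Taylor's formula, (3) and telescoping give

$$P^k-\bar P^k=O(\eta^{j-1})\qquad(k\le T/\eta).$$

If $m-1\le q$, the lower bound is Theorem 1. Otherwise $P^k-\bar P^k=O(\eta^{q+1})$. It therefore suffices to prove both parts for Gaussian noise, where $p^*=q$.

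*Lower bound.* Take $J=7$. By Lemma 1, choose $x_0$ and a unit vector $e$ with $c_*:=c_0(x_0;e)>0$. Put $s=\theta'\eta^{q-2}$, where $\theta'>0$ is a small constant. By Lemmas 1 and 2(3),

$$\mu_3(x)\cdot e^{\otimes3}=s\eta^{2+q/2}\big(6c_0(x;e)+o(1)\big)$$

uniformly in $x$. The third absolute moment of an increment of the model over time $s$ is at most

$$Cs^{3/2}\eta^3=C\sqrt{\theta'}\,s\eta^{2+q/2}.$$

Fix $\theta'$ with $C\sqrt{\theta'}\le c_*$.

By Lemma 5(2), Lemma 3 applies at step $s$ with error $C\bar\varepsilon$. Start at $x_0$ and take $n=\lfloor\theta/(\eta\sqrt s)\rfloor$. Since $ns\eta\to0$, we have $\max_{k\le n}\mathbb E|X_{ks}-x_0|\to0$. For small $\eta$ and all $k<n$, it follows that

$$\mathbb E\,D_3(ks)\cdot e^{\otimes3}\le-c_*\,s\eta^{2+q/2}.$$

Lemma 3 now gives

$$C(\varepsilon_r(\eta)+\eta^7)\ge c_*\,ns\,\eta^{2+q/2}\ge c\sqrt s\,\eta^{1+q/2}\ge c'\eta^q .$$

Since $q\le6$, this proves part 1.

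*Construction.* Take $J=q$. By Lemma 1,

$$\eta^{-1}\Lambda=b\cdot\nabla+\frac\eta2\,a\cdot\nabla^2+\eta^{1+q/2}\,c\cdot\nabla^3,$$

where $b$, $a$ and the tensor field $c$ are bounded in $C_b^\infty$ uniformly in $\eta$, and $a=\Sigma+O(\eta)$. Apply Lemma 6 to a compact set containing all values of $(a,c)$ for small $\eta$. Put

$$\ell=\gamma^{-2}\eta^{q/2},\qquad v(x)=\ell\,b(x)/\eta .$$

Then $v\to0$ uniformly. For a field $\tilde a=a+O(\ell)$ chosen below, put $\alpha(x,y)=\alpha[\tilde a(x),c(x),v(x)](y)$. Our model is

$$L=b(x)\cdot\nabla+\frac\eta2\,\alpha(x,x/\ell)\cdot\nabla^2 .$$

It is an elliptic model with smooth coefficients.

On functions $U(x,x/\ell)$, the operator $L$ acts as $\eta\ell^{-2}(L_0+\ell L_1+\ell^2L_2)$, where

$$L_1=\sum_{i,j}\alpha_{ij}\partial_{x_i}\partial_{y_j}+v\cdot\nabla_x,\qquad L_2=\tfrac12\alpha\cdot\nabla_x^2 .$$

Given $u$, put $u_2=\chi\cdot\nabla^2u$. Let $u_3$ be the mean-zero solution of $L_0u_3=\langle L_1u_2\rangle-L_1u_2$. Define

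$$\hat u(x)=u(x)+\ell^2u_2(x,x/\ell)+\ell^3u_3(x,x/\ell).$$

The definitions of $\chi$ and $\bar c$ give

$$L_2u+L_0u_2=\tfrac12\tilde a\cdot\nabla^2u,\qquad\langle L_1u_2\rangle=\gamma^2c\cdot\nabla^3u+R[\tilde a]\cdot\nabla^2u,$$

where $R[\tilde a]=\langle L_1\chi\rangle$. The second identity uses $\langle\chi\rangle=0$. Consequently,

$$L\hat u=b\cdot\nabla u+\frac\eta2\big(\tilde a+2\ell R[\tilde a]\big)\cdot\nabla^2u+\eta\ell\gamma^2\,c\cdot\nabla^3u+O(\eta\ell^2\|u\|_5).$$

The matrix $R[\tilde a]$ is a smooth function of $\tilde a,c,v$ and their first derivatives. Choose $\tilde a=a-2\ell R[a]$. Then $\tilde a+2\ell R[\tilde a]=a+O(\ell^2)$. Since $\ell^2=O(\eta^q)$, the linear map $u\mapsto\hat u$ satisfies

$$\hat u-u=O(\eta^q),\qquad\eta L\hat u-\Lambda u=O(\eta^{q+1}).\tag{10}$$

*Error of the model.* Put $u_t=S_tu$. By Lemma 2(1), $\partial_tu_t$ and its derivatives are $O(\eta)$. So the first part of (10) gives $\partial_t\hat u_t=\partial_tu_t+O(\eta^{q+1})$. Lemma 2(2) and the second part of (10) then give

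$$(\partial_t-\eta L)\hat u_t=O(\eta^{q+1}).$$

Apply Itô's formula to $\hat u_{k-t}(X_t)$ on $[0,k]$, with $k\le T/\eta$. It gives $\mathbb E\,\hat u(X_k)=\hat u_k(x)+O(\eta^q)$. By (10), $\mathbb E\,u(X_k)=P^ku(x)+O(\eta^q)$ uniformly in $x$. ∎

## D Proof of Theorem 3

Take $J=p$.

*Part 1.* Suppose that $\kappa_{x_0}(\psi)<0$. By Lemma 2(3),

$$\sum_j\eta^{-j}\psi_j\cdot\mu_j(x)=s\,\kappa_x(\psi)+O(s\eta+s^2).$$

Fix a small $s=2^{-i}$. For small $\eta$, the right side is at most $-cs+Cs|x-x_0|$.

Start the model at $x_0$ and take $n=\lfloor\theta'/\eta\rfloor$, with $\theta'$ a small constant. By (4), $\mathbb E|X_{ks}-x_0|\le C\theta'$ for $k\le n$. Since $\psi\ge0$, the model's expectation of $\psi((X_{(k+1)s}-X_{ks})/\eta)$ is nonnegative. Therefore

$$\sum_j\eta^{-j}\psi_j\cdot\mathbb E\,D_j(ks)\ge cs/2\qquad(k<n).$$

Sum over $k$ and apply Lemmas 5(1) and 3. This gives $cns/2\le C\eta^{-p}(\varepsilon_r(\eta)+\eta^p)$. Hence $\varepsilon_r(\eta)\ge c'\eta^{p-1}$ for small $\eta$.

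*Part 2.* Let $\mathcal C$ be the convex cone generated by the vectors $(z^{\otimes2},\dots,z^{\otimes p})$, $z\in\mathbb R^d$. Its dual cone consists of the admissible polynomials of degree at most $p$. By the hypothesis and the bipolar theorem, $\mathcal C$ contains a ball of fixed radius around each $(\kappa_2,\dots,\kappa_p)(x)$.

So for a small constant $a_0>0$ and all small $\eta$, the vectors $(k_2-a_0I,k_3,\dots,k_p)(x)$ lie in a fixed compact subset of the interior of $\mathcal C$. Cover this set by the interiors of finitely many simplices with vertices in $\mathcal C$. Glue their barycentric coordinates with a smooth partition of unity. This gives positive measures $\nu_x$ on a fixed finite set, with bounded smooth weights, such that

$$\int z^{\otimes2}\,\nu_x(dz)=k_2-a_0I,\qquad\int z^{\otimes j}\,\nu_x(dz)=k_j\quad(3\le j\le p).$$

Take $a=a_0I$ and $b=k_1-\int z\,\nu_x(dz)$. Taylor's formula gives $\eta L=\Lambda+O(\eta^{p+1})$. By Lemma 2(2), Dynkin's formula applied to $S_{k-t}u(X_t)$ gives order $p$. ∎

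## E Proof of Theorem 4

Let $Q_t$ be the semigroup of $X$, so that $Q_\eta=P$. Put $a=\sigma\sigma^\top$ and $L=b\cdot\nabla+\frac12a\cdot\nabla^2$. Write $\Phi(x)=x-\eta\nabla f(x)$ and $\Gamma=\eta^2\Sigma$. Let $\varphi_z$ be the density of $\mathcal N(z,\Gamma)$, so that $Pu(x)=\int u\,\varphi_{\Phi(x)}$.

*Commutation.* Let $u\in C_c^\infty$. Then $(Q_tu-u)/t\to Lu$ boundedly and pointwise as $t\to0$. The function $Pu$ is bounded and $C^2$, and $X$ leaves a fixed ball around its starting point by time $t$ with probability $o(t)$. So $(Q_tPu-Pu)/t\to LPu$ pointwise. Since $Q_tP=PQ_t$, we obtain $LPu=PLu$.

*The coefficients are polynomials.* Differentiating $\varphi_{\Phi(x)}(y)$ at most twice in $x$ multiplies it by a polynomial in $y$ of degree at most two. Hence, for every $z$ in the range of $\Phi$, the distribution $\varphi_z^{-1}L^*\varphi_z$ is such a polynomial. This range contains an open set, by the inverse function theorem.

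With $w=\Gamma^{-1}(z-y)$, direct differentiation gives

$$\varphi_z^{-1}L^*\varphi_z=\tfrac12w^\top a(y)w+\big(\operatorname{div}a(y)-b(y)\big)\cdot w+\rho(y),$$

where the distribution $\rho$ does not depend on $z$. This expression is a polynomial in $z$. Its coefficients are linear combinations of its values at finitely many $z$ in the open set, so they are polynomials in $y$. The coefficients of degree two in $z$ show that $a$ is a polynomial. Those of degree one then show that $b$ is a polynomial.

*Conclusion.* Since $b$ grows at most linearly, it is affine. Linear growth also makes the stochastic integral a true martingale. So the mean $\mathbb E_xX_t$ solves the affine equation $\dot y=b(y)$ with $y(0)=x$. Thus $\Phi(x)=\mathbb E_xX_\eta$ is affine in $x$, and so is $\nabla f$. ∎
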